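\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, citecolor=red, linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{The entropic barrier is $n$-self-concordant,\\ by two uses of Pr\'ekopa's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    The entropic barrier of a convex body in $\R^n$ is an $n$-self-concordant barrier, by results of S.\ Bubeck and R.\ Eldan and of S.\ Chewi.
    This note gives a short proof from first principles.
    Each of the two defining inequalities, with its sharp constant, follows from $(\ln G)''(1) \le 0$ for an explicit log-concave function $G$ of one variable.
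\end{abstract}

\section{Introduction}

Fix a convex body $K \subseteq \R^n$, that is, a compact convex set with non-empty interior.
Its \emph{entropic barrier}, due to S.\ Bubeck and R.\ Eldan~\cite{BE}, is the function $f^\star$ on $\interior K$ given by
\begin{align*}
    f^\star(x) := \sup_{\theta\in\R^n}\{\langle \theta, x\rangle - f(\theta)\}\,,
    \qquad\text{where}\quad
    f(\theta) := \ln \int_K e^{\langle \theta, y\rangle} \,\D y\,.
\end{align*}
Our subject is the following theorem.

\begin{thm}[\cite{BE, Che}]\label{thm:main}
    The function $f^\star$ is an $n$-self-concordant barrier for $K$.
    That is, it is smooth on $\interior K$, has positive definite Hessian, tends to $+\infty$ at $\partial K$, and satisfies, for all $x\in\interior K$ and $h\in\R^n$,
    \begin{align}
        |\nabla^3 f^\star(x)[h,h,h]| &\le 2\,\langle h, \nabla^2 f^\star(x)\,h\rangle^{3/2}\,, \label{eq:sc}\\
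        \langle \nabla f^\star(x), h\rangle^2 &\le n\,\langle h, \nabla^2 f^\star(x)\,h\rangle\,. \label{eq:param}
    \end{align}
\end{thm}

The constant in~\eqref{eq:param}, called the parameter of the barrier, controls the iteration count of the interior-point methods of Y.\ Nesterov and A.\ Nemirovskii.
On a simplex or a cube, no self-concordant barrier has parameter below $n$~\cite[Proposition 2.3.6]{NN}.
Bubeck and Eldan proved Theorem~\ref{thm:main} with $(1+o(1))\,n$ in place of $n$, and Y.\ T.\ Lee and M.-C.\ Yue~\cite{LY} later reached the value $n$ for the universal barrier.
S.\ Chewi~\cite{Che} then obtained~\eqref{eq:param} in two ways: by tensorizing the estimate of~\cite{BE}, and from the varentropy bound of~\cite{Ngu, Wan}, which he derives from the dimensional Brascamp--Lieb inequality.
A quicker route to that bound is the scaling argument of M.\ Fradelizi, M.\ Madiman, and L.\ Wang~\cite[Theorem 2.9]{FMW}, a variant of which was applied to barriers by M.\ Pafis~\cite[Theorem 3.2]{Paf}.

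Once the scaling argument is available, the long part of Theorem~\ref{thm:main} is~\eqref{eq:sc}, which both~\cite{Che} and~\cite{Paf} quote from~\cite{BE}.
It rests on a sharp third moment bound.
Recall that $w : \R^d\to[0,\infty)$ is \emph{log-concave} if $w((1-\lambda)\,a+\lambda b) \ge w(a)^{1-\lambda}\,w(b)^\lambda$ for all $a,b\in\R^d$ and $0<\lambda<1$.

\begin{lem}[{\cite[Lemma 2]{BE}}]\label{lem:third}
    Let $X$ be a random vector in $\R^n$ whose density $p$ is log-concave, bounded, and of bounded support.
    For $u\in\R^n$, put $Y := \langle u, X-\E X\rangle$.
    Then $|\E Y^3| \le 2\,(\E Y^2)^{3/2}$.
\end{lem}

The earlier proofs that we know of have two stages.
First, $Y$ has a log-concave density by the following classical result, which we state only in the generality we need.

\begin{thm}[Pr\'ekopa~\cite{Pre}]\label{thm:prekopa}
    Let $w : \R^m\times\R^n\to[0,\infty)$ be log-concave, bounded, and of bounded support.
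    Then $G(t) := \int_{\R^n} w(t,y)\,\D y$ is log-concave on $\R^m$.
\end{thm}

Second, one solves an extremal problem over densities on the line.
In~\cite{BE} and~\cite{LY}, a localization theorem reduces this problem to an explicit family of densities, which is then treated by a lengthy computation.
Y.\ Eitan~\cite{Eit} instead counts the sign changes of the difference between the given density and the extremal one.

The contribution of this note is to remove the second stage.
When $\E Y^2=1$, we apply Theorem~\ref{thm:prekopa} to the truncated moment $\E(t+Y)_+^3$, where $z_+ := \max(z,0)$, and Lemma~\ref{lem:third} follows from
\begin{align}\label{eq:trivial}
    z_+^3 \ge z^3\,, \qquad z_+^2 \le z^2\,, \qquad z_+ \ge z\,.
\end{align}
Thus~\eqref{eq:sc} and~\eqref{eq:param} come from the same step: differentiate twice, at $t=1$, the log-concave functions
\begin{align*}
    t\mapsto \E(t+Y)_+^3 \qquad\text{and}\qquad t\mapsto \int_{tK} e^{\langle\theta,y\rangle}\,\D y\,.
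\end{align*}
No localization, comparison of densities, tensorization, or approximation is needed.

The use of the second function is the argument of~\cite{FMW}, specialized to a linear potential on $K$, and we claim no novelty for it.
The inequality between truncated moments that the first function yields is also classical: it is a case of the moment inequalities of S.\ Karlin, F.\ Proschan, and R.\ Barlow~\cite{KPB}.
What we have not found in the literature is that truncating one standard deviation below the mean turns this inequality into Lemma~\ref{lem:third}.

Section~\ref{scn:reduction} translates Theorem~\ref{thm:main} into statements about $f$ and proves~\eqref{eq:param}.
Section~\ref{scn:prekopa} recalls the elementary proof of Theorem~\ref{thm:prekopa}, so that no step depends on a cited result.
Section~\ref{scn:truncation} proves Lemma~\ref{lem:third} and concludes.

\section{From the entropic barrier to Pr\'ekopa's theorem}\label{scn:reduction}

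We start with the standard duality for exponential families, as in~\cite{BE}.
Given $\theta\in\R^n$, let $X$ have the density
\begin{align*}
    p_\theta(y) := e^{\langle\theta,y\rangle - f(\theta)}\,\one\{y\in K\}\,,
\end{align*}
which is log-concave, bounded, and of bounded support.
Differentiation under the integral sign shows that $f$ is smooth, that $\nabla f(\theta) = \E X$, and that
\begin{align}\label{eq:cumulants}
    \langle u,\nabla^2 f(\theta)\,u\rangle = \E Y^2\,, \quad
    \nabla^3 f(\theta)[u,u,u] = \E Y^3\,, \quad Y := \langle u, X-\E X\rangle\,.
\end{align}
As $X$ has a density, $\nabla^2 f(\theta)$ is positive definite.

Let $x\in\interior K$, and choose $r>0$ such that the ball $B(x,3r)$ lies in $K$.
For $\theta\ne0$, integrating only over $B(x+2r\theta/\|\theta\|,\,r)$ gives
\begin{align*}
    f(\theta)-\langle\theta,x\rangle \ge r\,\|\theta\| + \ln\vol B(0,r)\,.
\end{align*}
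Hence the supremum defining $f^\star(x)$ is attained, at the unique solution $\theta=\theta(x)$ of $\nabla f(\theta)=x$.
By the inverse function theorem, $\theta(x)$ is smooth in $x$, with Jacobian $\Sigma^{-1}$, where $\Sigma := \nabla^2 f(\theta(x))$.
Differentiating $f^\star(x) = \langle\theta(x),x\rangle - f(\theta(x))$, we find $\nabla f^\star(x)=\theta$ and $\nabla^2 f^\star(x)=\Sigma^{-1}\succ0$.
Therefore, for $h\in\R^n$ and $u := \Sigma^{-1}h$,
\begin{align}\label{eq:duality}
    \begin{aligned}
        \langle\nabla f^\star(x),h\rangle &= \langle\theta,\Sigma u\rangle\,,\\
        \langle h,\nabla^2 f^\star(x)\,h\rangle &= \langle u,\Sigma u\rangle\,,\\
        \nabla^3 f^\star(x)[h,h,h] &= -\nabla^3 f(\theta)[u,u,u]\,.
    \end{aligned}
\end{align}
The last line uses $\partial_h(\Sigma^{-1}) = -\Sigma^{-1}\,(\partial_h\Sigma)\,\Sigma^{-1}$ and $\partial_h\theta=u$.

Next, let $z\in\partial K$, and take a unit vector $v$ with $\langle v,y-z\rangle\le0$ for all $y\in K$.
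For each $s>0$, testing the supremum at $sv$ gives
\begin{align*}
    \liminf_{x\to z} f^\star(x) \ge -\ln\int_K e^{s\,\langle v,y-z\rangle}\,\D y\,.
\end{align*}
As $s\to\infty$, the integral tends to $0$ by dominated convergence.
So $f^\star$ tends to $+\infty$ at $\partial K$.

\begin{proof}[Proof of~\eqref{eq:param}, after~\cite{FMW}]
    The truncated cone $C := \{(t,y) : 0<t<2,\ y\in tK\}$ is bounded and convex.
    By Theorem~\ref{thm:prekopa} with $w(t,y) = e^{\langle\theta,y\rangle}\,\one\{(t,y)\in C\}$, the function
    \begin{align*}
        t\mapsto \ln\int_{tK} e^{\langle\theta,y\rangle}\,\D y = n\ln t + f(t\theta)
    \end{align*}
    is concave on $(0,2)$.
    Its second derivative at $t=1$ is $-n+\langle\theta,\Sigma\theta\rangle$, so $\langle\theta,\Sigma\theta\rangle\le n$.
    The Cauchy--Schwarz inequality now gives $\langle\theta,\Sigma u\rangle^2 \le n\,\langle u,\Sigma u\rangle$, which is~\eqref{eq:param} by~\eqref{eq:duality}.
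\end{proof}

\section{Proof of Pr\'ekopa's theorem}\label{scn:prekopa}

We use the textbook argument by level sets; see~\cite{BL, Gar}.

\begin{proof}[Proof of Theorem~\ref{thm:prekopa}]
    The superlevel sets of a log-concave function are convex, and in particular Lebesgue measurable.
    Integrating out a coordinate preserves boundedness and bounded support, so by Fubini's theorem and induction it suffices to treat $n=1$, for every $m$.

    Fix $t_0,t_1\in\R^m$ and $0<\lambda<1$, and set $t_\lambda := (1-\lambda)\,t_0+\lambda t_1$.
    We may assume that $G(t_0)$ and $G(t_1)$ are positive.
    Let $M_j := \sup_y w(t_j,y) > 0$ for $j=0,1$, and let $M_\lambda := M_0^{1-\lambda}M_1^\lambda$.
    For $0<r<1$, the sets
    \begin{align*}
        I_j(r) := \{y\in\R : w(t_j,y) > rM_j\}\,, \qquad j\in\{0,\lambda,1\}\,,
    \end{align*}
    are bounded intervals, and $I_0(r)$ and $I_1(r)$ are non-empty.
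    Log-concavity gives $I_\lambda(r) \supseteq (1-\lambda)\,I_0(r)+\lambda I_1(r)$, so their lengths satisfy $|I_\lambda(r)| \ge (1-\lambda)\,|I_0(r)|+\lambda\,|I_1(r)|$.
    Integrating in $r$ and applying the AM--GM inequality,
    \begin{align*}
        \frac{G(t_\lambda)}{M_\lambda}
        &\ge \int_0^1 |I_\lambda(r)|\,\D r
        \ge (1-\lambda)\,\frac{G(t_0)}{M_0} + \lambda\,\frac{G(t_1)}{M_1}
        \ge \frac{G(t_0)^{1-\lambda}\,G(t_1)^\lambda}{M_\lambda}\,.
    \end{align*}
    Thus $G$ is log-concave.
\end{proof}

\section{A truncation trick}\label{scn:truncation}

\begin{proof}[Proof of Lemma~\ref{lem:third}]
    We may assume that $u\ne0$, and rescale $u$ so that $\E Y^2=1$.
    The function
    \begin{align*}
        w(t,y) := \bigl(t+\langle u,y-\E X\rangle\bigr)_+^3\;p(y)\;\one\{0<t<2\}
    \end{align*}
    is bounded, has bounded support, and is log-concave because each factor is.
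    By Theorem~\ref{thm:prekopa}, $G(t) := \E(t+Y)_+^3$ is log-concave on $(0,2)$.
    It is positive there because $\E Y=0$, and it is $C^2$ because $z\mapsto z_+^3$ is $C^2$ and $Y$ is bounded.
    Hence $GG''\le(G')^2$.
    By~\eqref{eq:trivial},
    \begin{align*}
        G(1) &= \E(1+Y)_+^3 \ge \E(1+Y)^3 = 4+\E Y^3\,,\\
        0\le G'(1) &= 3\E(1+Y)_+^2 \le 3\E(1+Y)^2 = 6\,,\\
        G''(1) &= 6\E(1+Y)_+ \ge 6\E(1+Y) = 6\,.
    \end{align*}
    Consequently,
    \begin{align*}
        4+\E Y^3 \le G(1) \le \frac{G'(1)^2}{G''(1)} \le 6\,,
    \end{align*}
    that is, $\E Y^3\le2$.
    Replacing $u$ by $-u$ gives $\E Y^3\ge-2$.
\end{proof}

The choice $t=1$ is suggested by the extremal case, in which $1+Y$ is a standard exponential variable.
There the truncation has no effect, and $G(1)=G'(1)=G''(1)=6$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Everything except~\eqref{eq:sc} was proved in Section~\ref{scn:reduction}.
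    With the notation of that section, \eqref{eq:cumulants}, \eqref{eq:duality}, and Lemma~\ref{lem:third} for $p=p_\theta$ yield
    \[
        |\nabla^3 f^\star(x)[h,h,h]| = |\E Y^3| \le 2\,(\E Y^2)^{3/2} = 2\,\langle h,\nabla^2 f^\star(x)\,h\rangle^{3/2}\,. \qedhere
    \]
\end{proof}

\end{document}
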